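\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\bO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Min}{\textnormal{\textsc{Min}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Solving Min-Max Games at the Optimal Rate Under Polyak-{\L}ojasiewicz Condition and a Lipschitz Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns non-convex min-max games in which the maximizing player satisfies the Polyak-{\L}ojasiewicz (PL) condition with condition number $\kappa$. If only the gradient is Lipschitz, finding an $\varepsilon$--stationary point of the value function is known to take $\Theta(\kappa\varepsilon^{-2})$ gradient evaluations. We show that if the Hessian is also Lipschitz, the deterministic complexity is $\widetilde\Theta(\min\{\kappa\varepsilon^{-2},\kappa^{7/8}\varepsilon^{-7/4}\})$. The best earlier bound of order $\varepsilon^{-7/4}$ that we know of has the factor $\kappa^{7/4}$ and requires strong concavity. Our bounds locate the accuracy at which PL-games stop being harder than strongly concave games. For small $\varepsilon$, making the gradients of both players small is cheaper still. It takes $\Theta(\sqrt\kappa\,\varepsilon^{-7/4})$ gradient evaluations, or $\Theta(\varepsilon^{-3/2})$ second order evaluations with no dependence on $\kappa$.
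\end{abstract}

\section{Problem Formulation}
We study the unconstrained zero-sum game
\begin{align}\label{eq:game}
\min_\theta\max_\alpha\; f(\theta,\alpha),
\end{align}
whose value function is $g(\theta)\triangleq\max_\alpha f(\theta,\alpha)$. We write $z=(\theta,\alpha)$ and let $\Pi z=(0,\alpha)$. A function is called $\Lambda$-smooth if its gradient is $\Lambda$-Lipschitz.

Sanjabi, Razaviyayn and Lee \cite{SRL} introduced PL-games and solved them by multi-step gradient descent-ascent. They assume that $f$ has a continuous Hessian, but their rate does not depend on its modulus of continuity. We quantify this assumption and ask what it is worth.

\begin{assumption}\label{ass}
The function $f$ is $L$-smooth and $\nabla^2f$ is $\rho$-Lipschitz. The function $g$ is finite, and for some $0<\mu\le L$,
\begin{align}\label{eq:PL}
g(\theta)-f(\theta,\alpha)\le\frac1{2\mu}\|\nabla_\alpha f(\theta,\alpha)\|^2,\quad\forall\theta,\alpha.
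\end{align}
The starting point satisfies $g(\theta_0)-\inf g\le\Delta$ and $g(\theta_0)-f(\theta_0,\alpha_0)\le\Delta$.
\end{assumption}

Under this assumption $g$ is differentiable \cite{SRL,Nouiehed}. Two solution concepts are in common use, and the first is the one in \cite{SRL}.

\begin{definition}[Approximate Stationarity]
A point $(\theta,\alpha)$ is $\varepsilon$--stationary if $\|\nabla_\theta f(\theta,\alpha)\|\le\varepsilon$ and $\|\nabla_\alpha f(\theta,\alpha)\|\le\varepsilon$.
\end{definition}

\begin{definition}[Approximate Value Stationarity]
A point $\theta$ is $\varepsilon$--value stationary if $\|\nabla g(\theta)\|\le\varepsilon$.
\end{definition}

A gradient evaluation returns $f(z)$ and $\nabla f(z)$. A second order evaluation also returns $\nabla^2f(z)$. Algorithms are deterministic, know $L,\mu,\rho,\Delta$, and must work in every dimension. The letters $c,C$ and the symbols $\bO,\Omega,\Theta,\asymp$ refer to absolute constants, and a tilde hides logarithms.

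Let $\kappa\triangleq L/\mu$ and $\tau\triangleq\kappa^{3/2}\rho\varepsilon/L^2$. Our results are stated in terms of
\begin{align*}
N_{\rm val}&\triangleq\frac{L\Delta}{\varepsilon^2}\min\{\kappa,\sqrt\kappa\,\tau^{1/4}\}
=\min\Big\{\frac{\kappa L\Delta}{\varepsilon^2},\;\frac{\kappa^{7/8}L^{1/2}\rho^{1/4}\Delta}{\varepsilon^{7/4}}\Big\},\\
N_{\rm game}&\triangleq\frac{\kappa^{1/2}L^{1/2}\rho^{1/4}\Delta}{\varepsilon^{7/4}}.
\end{align*}
They apply, respectively, in the ranges
\begin{align}
&\Delta\ge\frac{C\varepsilon^2}{L\min\{1,\sqrt\tau\}},\label{eq:rangeV}\\
&\Delta\ge\frac{C\varepsilon^{3/2}}{\sqrt\rho}\quad\text{and}\quad\varepsilon\le\frac{\mu^2}{\rho},\label{eq:rangeG}
\end{align}
where $C$ is a large enough constant. Both hold for all sufficiently small $\varepsilon$.

\section{Iteration Complexity Lower Bounds}
The lower bound in \cite{SRL} takes $f$ independent of $\alpha$, so it cannot detect $\kappa$. Without a Lipschitz Hessian, the role of $\kappa$ in value stationarity is now understood. Strongly concave games have complexity $\widetilde\Theta(\sqrt\kappa L\Delta/\varepsilon^2)$ \cite{LJJ,ZYGKH,LTZJ}. PL-games have complexity $\Theta(\kappa L\Delta/\varepsilon^2)$, by the algorithm of \cite{YOLH} and the recent lower bound of Pan and Li \cite{PanLi}.

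In minimization, a Lipschitz Hessian improves $\varepsilon^{-2}$ to $\varepsilon^{-7/4}$ \cite{guilty,LiLin}. The lower bound $\varepsilon^{-12/7}$ of \cite{CDHS2} was recently raised to $\varepsilon^{-7/4}$ \cite{Zhou}. The following theorem gives the additional cost of the second player.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge8$. The following bounds hold for every algorithm, in the worst case over Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] In the range \eqref{eq:rangeV}, finding an $\varepsilon$--value stationary point takes $\Omega(N_{\rm val})$ gradient evaluations. On games that are $\mu$-strongly concave in $\alpha$, it takes $\Omega(\sqrt\kappa\min\{1,\tau\}^{1/4}L\Delta/\varepsilon^2)$.
\item[(b)] In the range \eqref{eq:rangeG}, finding an $\varepsilon$--stationary point takes $\Omega(N_{\rm game})$ gradient evaluations, or $\Omega(\sqrt\rho\,\Delta\varepsilon^{-3/2})$ second order evaluations, even on $\mu$-strongly concave games.
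\end{enumerate}
\end{theorem}

The proof uses the chain of \cite{CDHS1} and lengthens it by inserting other chains, as in \cite{ZYGKH,LTZJ,PanLi,Zhou}. Two further ideas are needed. First, all non-quadratic terms are placed in variables of the maximizing player that move $\sqrt\kappa$ times as far as $\theta$. This multiplies their third derivatives by $\kappa^{3/2}$ when seen from $\theta$. Second, the PL condition survives the replacement of a scalar variable by a function whose gradient is bounded away from zero. We choose this function to be a long chain itself.

\section{Finding Approximate Stationary Points at the Optimal Rate}
Our algorithms use two tools for minimization. They are variants of known Krylov and accelerated methods \cite{CarmonDuchi,guilty,LiLin}. We prove them in the appendix because we need their tolerance to errors and their step lengths.

\begin{lemma}\label{lem:krylov}
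Let $A$ be symmetric with $\|A\|\le\Lambda$, let $0<\eta\le\Lambda r$, and put $k=\lceil\sqrt{\Lambda r/\eta}\rceil$. Suppose that a vector $b$ is known up to error $\eta/4$, and that products of $A$ with unit vectors are available up to error $\xi=\eta/(16kr)$. With at most $k$ products, one can compute a vector $s$ and certify one of the following:
\begin{enumerate}
\item[(i)] $\|s\|\le r$ and $b^Ts+\frac12s^TAs\le-\eta r/2$;
\item[(ii)] $\|s\|\le4r$ and $\|b+As\|\le11\eta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:min}
Let $h$ be $\Lambda$-smooth with a $\varrho$-Lipschitz Hessian, and let $\delta=h(x_0)-\inf h<\infty$. Let $\zeta>0$ and $\min\{\Lambda,\sqrt{\varrho\zeta}\}\le\sigma\le\Lambda$. There is a method $\Min(h,x_0,\zeta,\sigma)$ that returns $x$ with $\|\nabla h(x)\|\le\zeta$ after $\bO(1+\sigma\delta/\zeta^2)$ iterations.

Each iteration uses $\bO(\sqrt{\Lambda/\sigma})$ gradients, or one second order evaluation. No function values are used, and gradient errors up to $c\zeta\sigma/\Lambda$ are allowed. Consecutive query points, including the output, are $\bO(\zeta/\sigma)$ apart.
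\end{lemma}

One could apply such a method directly to $g$. Even for strongly concave games, however, the Lipschitz constants of $\nabla g$ and $\nabla^2g$ are of order $\kappa L$ and $\kappa^3\rho$. This leads to $\widetilde\bO(\kappa^{7/4}\varepsilon^{-7/4})$ gradients \cite{YLLJ} or $\bO(\kappa^{3/2}\varepsilon^{-3/2})$ Hessians \cite{LLC}. Those works also give second order guarantees, which we do not consider.

Instead we use the smoothed game of \cite{ZXSL,YOLH},
\begin{align*}
F(x,\alpha)\triangleq\min_\theta\{f(\theta,\alpha)+L\|\theta-x\|^2\},\qquad
G(x)\triangleq\min_\theta\{g(\theta)+L\|\theta-x\|^2\}.
\end{align*}
Let $\hat\theta(x,\alpha)$ be the minimizer defining $F$. It is cheap to compute, since that problem has condition number at most $3$. The key property is part (c) of the next lemma, which gives $\kappa^{3/2}$ in place of $\kappa^3$ and does not need a unique best response.

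\begin{lemma}\label{lem:env}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item[(a)] $\nabla F(x,\alpha)=\nabla f(\hat\theta(x,\alpha),\alpha)$, the map $\hat\theta$ is $2$-Lipschitz, and $F$ is $2L$-smooth with an $8\rho$-Lipschitz Hessian.
\item[(b)] $G(x)=\max_\alpha F(x,\alpha)$, and $G$ is $2L$-smooth. The gap $E=G-F$ satisfies
\begin{gather*}
E\le\|\nabla_\alpha F\|^2/(2\mu),\qquad\|\nabla G-\nabla_xF\|^2\le8LE,\\
E(x+h,\alpha)\le2E(x,\alpha)+4L\|h\|^2.
\end{gather*}
\item[(c)] $\nabla^2G$ exists and is Lipschitz with constant $\rho_G=576\,\kappa^{3/2}\rho$.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:val} is a multi-step descent-ascent method for the smoothed game, in which both players use \Min.

\begin{algorithm}
\caption{Accelerated Multi-step Descent Ascent}\label{alg:val}
\begin{algorithmic}
\State Set $\sigma=\min\{2L,\sqrt{\rho_G\varepsilon}\}$, $\zeta_*=c\varepsilon\sigma/(\kappa L)$ and $\alpha=\alpha_0$
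\State Run $\Min(G,\theta_0,\varepsilon/2,\sigma)$
\For{each point $x$ that it queries or outputs}
\State Set $\zeta=C\sqrt{L\Delta}$ at the first point, and $\zeta=C\sqrt{\mu L}\,\varepsilon/\sigma$ at later points
\Repeat
\State Set $\zeta=\zeta/2$ and $\sigma'=\min\{2L,\max\{\mu,\sqrt{8\rho\zeta}\}\}$
\State Set $\alpha=\Min(-F(x,\cdot),\alpha,\zeta,\sigma')$
\Until{$\zeta\le\zeta_*$}
\State Use $\nabla_xF(x,\alpha)$ in place of $\nabla G(x)$
\EndFor
\State Return $(\hat\theta(x,\alpha),\alpha)$ for the last $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:val}
Under Assumption~\ref{ass} and \eqref{eq:rangeV}, Algorithm~\ref{alg:val} can be implemented with
\[
\bO\big((N_{\rm val}+\kappa)\log^2(\kappa L\Delta/\varepsilon^2)\big)
\]
gradient evaluations. Its output is both $\varepsilon$--stationary and $\varepsilon$--value stationary.
\end{theorem}

If only $\varepsilon$--stationarity is required, it is better to move both players together. Let $Q(s)$ be the second order Taylor polynomial of $f(z+s)$, and define
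\begin{align}\label{eq:model}
\mathcal M(s)\triangleq Q(s)+\frac1\mu\|\Pi\nabla Q(s)\|^2.
\end{align}
Penalties of this kind have been used to turn games into minimization problems \cite{MXZ,DYZ}. We apply the penalty to the Taylor polynomial, so $\mathcal M$ is quadratic. By \eqref{eq:PL}, decreasing $\mathcal M$ decreases $g$, up to Taylor errors. Moreover, $\nabla\mathcal M(s)$ equals the gradient of $Q$ at a shifted point. Because of this identity, no accuracy is lost in returning from $\mathcal M$ to $f$.

\begin{algorithm}
\caption{Multi-step Ascent with Joint Descent}\label{alg:game}
\begin{algorithmic}
\State Set $\eta=10^{-4}\varepsilon$, $r=\sqrt{\eta/\rho}$ and $(\theta,\alpha)=(\theta_0,\alpha_0)$
\Loop
\State Set $\alpha=\Min(-f(\theta,\cdot),\alpha,\eta,\eta/r)$, and form $\mathcal M$ at $z=(\theta,\alpha)$
\State Get $s$ from Lemma~\ref{lem:krylov} with $b=\nabla\mathcal M(0)$, $A=\nabla^2\mathcal M$ and $\Lambda=3\kappa L$
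\State In case (i), set $(\theta,\alpha)=z+s$
\State In case (ii), return $z+s+\frac2\mu\Pi\nabla Q(s)$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:game}
Under Assumption~\ref{ass} and \eqref{eq:rangeG}, Algorithm~\ref{alg:game} returns an $\varepsilon$--stationary point. It can be implemented with $\bO(N_{\rm game})$ gradient evaluations, or with a total of $\bO(\sqrt\rho\,\Delta\varepsilon^{-3/2})$ second order evaluations.
\end{theorem}

\begin{corollary}
Let $\kappa\ge8$. In the range \eqref{eq:rangeV}, the complexity of value stationarity is $N_{\rm val}$, up to logarithmic factors and an additive start-up cost $\widetilde\bO(\kappa)$. In the range \eqref{eq:rangeG}, both bounds of Theorem~\ref{thm:game} are optimal up to constant factors.
\end{corollary}

\begin{remark}
Combining these results with the upper bound of \cite{LJJ,ZYGKH} also settles value stationarity for strongly concave games. Up to logarithms and the start-up cost, weakening strong concavity to the PL condition multiplies the complexity by
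\[
\begin{cases}
1,&\varepsilon\le\sqrt\kappa\,\mu^2/\rho,\\
\tau^{1/4},&\sqrt\kappa\,\mu^2/\rho\le\varepsilon\le\sqrt\kappa\,L^2/\rho,\\
\sqrt\kappa,&\varepsilon\ge\sqrt\kappa\,L^2/\rho.
\end{cases}
\]
The last line is the separation of \cite{PanLi}. For every finite $\rho$, it disappears at high accuracy.
\end{remark}

\begin{remark}
The aim of \cite{SRL} was to match the lower bound inherited from minimization. In the range \eqref{eq:rangeG}, second order methods match it up to an absolute constant, while gradient methods lose exactly $\sqrt\kappa$. In the same range, value stationarity is harder than stationarity by a further factor $\kappa^{3/8}$. We do not settle the complexity of $\varepsilon$--stationarity for $\varepsilon>\mu^2/\rho$, and our lower bounds do not cover randomized algorithms.
\end{remark}

\appendix
\section{Proofs}
We begin with three standard facts. Part (a) is the error bound of \cite[Theorem 2]{KNS}. For (b) see \cite{RB}, and for (c) see \cite{SRL,Nouiehed}. We use repeatedly that a non-negative $\Lambda$-smooth function $h$ satisfies $\|\nabla h\|^2\le2\Lambda h$.

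\begin{lemma}\label{lem:basic}
Let $f$ be $C^2$ and $L$-smooth, and let it satisfy \eqref{eq:PL}.
\begin{enumerate}
\item[(a)] For every $(\theta,\alpha)$, some maximizer $\alpha^*$ of $f(\theta,\cdot)$ satisfies $\|\alpha-\alpha^*\|\le\|\nabla_\alpha f(\theta,\alpha)\|/\mu$.
\item[(b)] At a maximizer, the eigenvalues of $-\nabla^2_{\alpha\alpha}f$ lie in $\{0\}\cup[\mu,L]$.
\item[(c)] $g$ is $2\kappa L$-smooth, and $\|\nabla g-\nabla_\theta f\|^2\le6\kappa L(g-f)\le3\kappa^2\|\nabla_\alpha f\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of (b) and (c)]
Expanding \eqref{eq:PL} along an eigenvector with eigenvalue $\lambda\ge0$ gives $\mu\lambda\le\lambda^2$, which is (b). For a maximizer $\alpha^*$ at $\theta$, \eqref{eq:PL} gives $0\le g(\theta+h)-f(\theta+h,\alpha^*)\le L^2\|h\|^2/(2\mu)$. Hence
\[
|g(\theta+h)-g(\theta)-\langle\nabla_\theta f(\theta,\alpha^*),h\rangle|\le\kappa L\|h\|^2,
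\]
so $g$ is $2\kappa L$-smooth. Finally, $g-f(\cdot,\alpha)$ is non-negative and $3\kappa L$-smooth.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:krylov}]
Let $\tilde b$ be the known approximation of $b$. If $\tilde b=0$, then $s=0$ satisfies (ii). Otherwise put $v_1=\tilde b/\|\tilde b\|$. Let $w_j$ be the computed value of $Av_j$, and obtain $v_{j+1}$ by orthonormalizing $w_j$ against $v_1,\dots,v_j$. Stop after $k$ products, or earlier if $w_j$ lies in the span of $v_1,\dots,v_j$.

Let $V$ have the multiplied vectors as its columns, and let $T$ be the symmetric matrix with $T_{ij}=v_i^Tw_j$ for $i\ge j$. Then $T$ is tridiagonal and $\|V^TAV-T\|\le k\xi$, so $\|T\|\le2\Lambda$. Also
\begin{align}\label{eq:lanczos}
\|AVy-VTy\|\le2k\xi\|y\|.
\end{align}
This holds for all $y$ if we stopped early, and for all $y$ with $y_k=0$ otherwise.

Let $\beta=\|\tilde b\|e_1$, and minimize $q(y)=\beta^Ty+\frac12y^TTy$ over $\|y\|\le r$. If the minimum is at most $-\eta r$, then $s=Vy$ satisfies (i), because the errors add at most $\eta r/4+k\xi r^2/2$.

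Now suppose that $q>-\eta r$ on the ball, and put $\sigma=2\eta/r$. Split $\beta=\beta_{\rm lo}+\beta_{\rm hi}$ according to whether the eigenvalues of $T$ are at most $\sigma$ or larger. Testing $q$ at three points gives the following.
\begin{itemize}
\item All eigenvalues of $T$ exceed $-\sigma$. Test a suitably signed eigenvector of length $r$.
\item $\|\beta_{\rm lo}\|\le2\eta$. Test $-r\beta_{\rm lo}/\|\beta_{\rm lo}\|$.
\item The vector $y^*=-T^{-1}\beta_{\rm hi}$, with the inverse taken on the high eigenspace, has norm at most $r$. Otherwise $q(ry^*/\|y^*\|)\le-\sigma r^2/2=-\eta r$.
\end{itemize}
Let $p$ be the Fej\'er polynomial of degree $k-1$, defined by $p(2\Lambda\sin^2\varphi)=\sin^2(k\varphi)/(k\sin\varphi)^2$. On $[0,2\Lambda]$ we have $0\le p\le1$ and $\lambda p(\lambda)\le2\Lambda/k^2\le\sigma$. Its roots are positive, $p(0)=1$, and $-p'(0)=(k^2-1)/(6\Lambda)\le4/(3\sigma)$. Writing $p$ as a product over its roots gives
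\[
|p(\lambda)-1|\le e^{4|\lambda|/(3\sigma)}-1\le3|\lambda|/\sigma\quad\text{for }|\lambda|\le\sigma.
\]
Put $y=\tilde p(T)\beta$, where $\tilde p(\lambda)=(p(\lambda)-1)/\lambda$. Since $\deg\tilde p\le k-2$ and $T$ is tridiagonal, \eqref{eq:lanczos} applies to $y$. Treating $\beta_{\rm lo}$ and $\beta_{\rm hi}$ separately,
\[
\|y\|\le\tfrac3\sigma\cdot2\eta+r=4r,\qquad\|\beta+Ty\|=\|p(T)\beta\|\le4\cdot2\eta+\sigma r=10\eta.
\]
Thus $s=Vy$ satisfies $\|b+As\|\le10\eta+\eta/4+8k\xi r\le11\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
Suppose first that $\sigma=\Lambda$. Stop when the computed gradient has norm at most $\zeta/2$, and otherwise move a distance $\zeta/(4\Lambda)$ against it. With errors at most $\zeta/8$, each move decreases $h$ by at least $\zeta^2/(16\Lambda)$.

If $\sigma<\Lambda$, then $\varrho\le\sigma^2/\zeta$. Put $\eta=\zeta/12$ and $r=\eta/\sigma$, so that $\varrho r^2\le\eta/12$. At the current point $x$, apply Lemma~\ref{lem:krylov} to $b=\nabla h(x)$ and $A=\nabla^2h(x)$. In case (i), move to $x+s$. This decreases $h$ by at least $\eta r/2-\varrho r^3/6=\Omega(\zeta^2/\sigma)$. In case (ii), return $x+s$, where $\|\nabla h\|\le11\eta+8\varrho r^2\le\zeta$.

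The products are computed as differences of gradients with spacing $\nu=r/(16k)$. If each gradient has error at most $e$, a product has error at most $\varrho\nu/2+2e/\nu$. This is at most $\xi$ when $e\le\eta/(1024k^2)$, and $k^2\le4\Lambda/\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:val}}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
(a) Let $B=(I-\Pi)/(2L)$. The map $z\mapsto z+B\nabla f(z)$ is the identity plus a $\frac12$-Lipschitz map. Its inverse is $(x,\alpha)\mapsto(\hat\theta,\alpha)$, which is therefore $2$-Lipschitz. The envelope theorem gives the formula for $\nabla F$. Hence $\nabla^2F=H(I+BH)^{-1}$ with $H=\nabla^2f(\hat\theta,\alpha)$, and this has norm at most $2L$. The Lipschitz bound follows from
\[
H(I+BH)^{-1}-H'(I+BH')^{-1}=(I+HB)^{-1}(H-H')(I+BH')^{-1}.
\]

(b) Clearly $F\le G$. By \eqref{eq:PL} at $(\hat\theta,\alpha)$,
\[
G(x)\le g(\hat\theta)+L\|\hat\theta-x\|^2\le F(x,\alpha)+\|\nabla_\alpha F(x,\alpha)\|^2/(2\mu).
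\]
The smooth function $F(x,\cdot)$ is bounded above, so it has arbitrarily small gradients. Thus $G=\sup_\alpha F$, the game $F$ satisfies \eqref{eq:PL}, and the supremum is attained by Lemma~\ref{lem:basic}(a).

The function $G-L\|x\|^2$ is concave by the definition of $G$, and $G+L\|x\|^2$ is a maximum of convex functions. So $G$ is $2L$-smooth. The last two inequalities hold because $E(\cdot,\alpha)$ is non-negative and $4L$-smooth.

(c) Fix $x$ and a maximizer $\alpha$, and now let $H=\nabla^2F(x,\alpha)$ and $W=-H_{\alpha\alpha}$. By (b), $\nabla_xF(x,\alpha)=\nabla G(x)$, and for all $h,v$,
\[
F(x+h,\alpha+v)\le G(x+h)\le G(x)+\langle\nabla G(x),h\rangle+L\|h\|^2.
\]
Comparing second order terms and using $\|H_{xx}\|\le2L$ gives
\begin{align}\label{eq:schur}
2v^TH_{\alpha x}h-v^TWv\le4L\|h\|^2.
\end{align}
Taking $v\in\ker W$ shows that $H_{\alpha x}h$ lies in the range of $W$. Let $J=W^\dagger H_{\alpha x}$. Taking $v=Jh$ in \eqref{eq:schur} and applying Lemma~\ref{lem:basic}(b) to $F$ gives $\mu\|Jh\|^2\le4L\|h\|^2$. Hence $\|(h,Jh)\|^2\le5\kappa\|h\|^2$.

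The linear term of $\nabla_\alpha F(x+h,\alpha+Jh)$ vanishes, so this gradient has norm at most $20\rho\kappa\|h\|^2$. By (b),
\[
0\le G(x+h)-F(x+h,\alpha+Jh)\le200\rho^2\kappa^2\|h\|^4/\mu.
\]
Also $F(x+h,\alpha+Jh)$ is within $\frac86\rho(5\kappa)^{3/2}\|h\|^3$ of a quadratic polynomial in $h$. Put $R=16\kappa^{3/2}\rho$. We obtain quadratics $Q_x$ and a radius $h_0>0$, independent of $x$, such that
\[
|G(x+h)-Q_x(x+h)|\le R\|h\|^3\quad\text{for }\|h\|\le h_0.
\]
If $t=\|x-x'\|\le h_0/2$, then $|Q_x-Q_{x'}|\le9Rt^3$ on the ball of radius $t$ about $x$. Central differences are exact for quadratics, so
\[
\|\nabla Q_x(x)-\nabla Q_{x'}(x)\|\le9Rt^2,\qquad\|\nabla^2Q_x-\nabla^2Q_{x'}\|\le36Rt.
\]
Since $\nabla Q_x(x)=\nabla G(x)$, the first bound shows that $\nabla^2G(x')=\nabla^2Q_{x'}$. The second gives the Lipschitz constant $36R=\rho_G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:val}]
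Let $X=\kappa L\Delta/\varepsilon^2$. Note that $\sigma\asymp L\min\{1,\sqrt\tau\}$. By \eqref{eq:rangeV}, $\sigma\Delta\ge\varepsilon^2$, so $L/\sigma\le X$.

\emph{Outer method.} Each inner loop ends with $\|\nabla_\alpha F\|\le\zeta_*$. By Lemma~\ref{lem:env}(b), the error in $\nabla G$ is then at most $2\sqrt\kappa\zeta_*$, which Lemma~\ref{lem:min} tolerates if $c$ is small. Since $G(\theta_0)-\inf G\le\Delta$, the outer method makes
\[
\bO(\sqrt{L\sigma}\,\Delta/\varepsilon^2)=\bO(\min\{1,\tau\}^{1/4}L\Delta/\varepsilon^2)
\]
queries. Consecutive queries are $\bO(\varepsilon/\sigma)$ apart.

\emph{Start of an inner loop.} We claim that $E\le\zeta^2/(2\mu)$ when an inner loop starts. At the first point, Lemma~\ref{lem:basic}(c) gives $\|\nabla_\theta f(\theta_0,\alpha_0)\|^2=\bO(\kappa L\Delta)$. Hence
\[
E(\theta_0,\alpha_0)\le\Delta+\|\nabla_\theta f(\theta_0,\alpha_0)\|^2/(2L)=\bO(\kappa\Delta).
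\]
At later points, Lemma~\ref{lem:env}(b) gives $E\le\zeta_*^2/\mu+\bO(L\varepsilon^2/\sigma^2)=\bO(L\varepsilon^2/\sigma^2)$. The claim follows for $C$ large. By the PL inequality for $F$, it holds again after each pass through the loop.

\emph{Cost of an inner loop.} A pass with target $\zeta$ starts from a gap of at most $2\zeta^2/\mu$. By Lemma~\ref{lem:min}, the number of gradients of $F$ that it uses is
\[
\bO\Big(\frac{\sigma'}\mu\sqrt{\frac L{\sigma'}}\Big)=\bO\Big(\min\Big\{\kappa,\;\sqrt\kappa\max\{1,\rho\zeta/\mu^2\}^{1/4}\Big\}\Big).
\]
There are $\bO(\log X)$ passes in each loop. The first loop therefore costs $\bO(\kappa\log X)$. In later loops $\rho\zeta/\mu^2=\bO(\tau L/\sigma)=\bO(\max\{1,\tau\})$. Multiplying by the number of outer queries gives $\bO((N_{\rm val}+\kappa)\log X)$ gradients of $F$ in total.

\emph{Gradients of $F$.} These are needed to accuracy $\Theta(\zeta_*/\kappa)$. We compute $\hat\theta$ by gradient descent, starting from its previous approximation, or from $\theta_0$ the first time. The map $\hat\theta$ is $2$-Lipschitz, and all step lengths are bounded by Lemma~\ref{lem:min}. So the ratio of the initial error to the required error is polynomial in $X$, and $\bO(\log X)$ gradients of $f$ suffice each time.

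\emph{Output.} At the last point $\|\nabla G\|\le\varepsilon/2$. With $\hat\theta$ computed to within $\zeta_*/L$, Lemma~\ref{lem:env} gives $\|\nabla_\alpha f\|\le2\zeta_*$ and $\|\nabla_\theta f\|\le\varepsilon/2+3\sqrt\kappa\zeta_*$. By Lemma~\ref{lem:basic}(c), $\|\nabla g\|\le\varepsilon/2+7\kappa\zeta_*$. All three are at most $\varepsilon$ for small $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:game}}
\begin{proof}
We have $\rho r^2=\eta$, and \eqref{eq:rangeG} gives $\eta/\mu\le r/100$. When $\mathcal M$ is formed at $z$, we have $\|\nabla_\alpha f(z)\|\le\eta$. Let $H=\nabla^2f(z)$. The matrix $\nabla^2\mathcal M=H+\frac2\mu H\Pi H$ has norm at most $3\kappa L$, so Lemma~\ref{lem:krylov} applies.

\emph{Case (i).} Write $z+s=(\theta^+,\alpha^+)$ and $\delta^+=g(\theta^+)-f(z+s)$. We use \eqref{eq:PL}, Taylor's theorem, and $\|a+e\|^2\le\frac43\|a\|^2+4\|e\|^2$ to get
\[
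g(\theta^+)+\frac{\delta^+}2\le f(z+s)+\frac3{4\mu}\|\nabla_\alpha f(z+s)\|^2\le\mathcal M(s)+\frac{\eta r}6+\frac{3\eta^2}{4\mu}.
\]
Moreover, $\mathcal M(s)\le\mathcal M(0)-\eta r/2$ and $\mathcal M(0)\le g(\theta)+\eta^2/\mu$. Therefore
\begin{align}\label{eq:descent}
g(\theta^+)+\delta^+/2\le g(\theta)-\eta r/4.
\end{align}

\emph{Case (ii).} Let $v=\nabla Q(s)$ and $s'=s+\frac2\mu\Pi v$. Then
\begin{align}\label{eq:shift}
\nabla Q(s')=v+\tfrac2\mu H\Pi v=\nabla\mathcal M(s),
\end{align}
and this vector has norm at most $11\eta$. Its $\alpha$-block is $(I+\frac2\mu H_{\alpha\alpha})v_\alpha$.

At a maximizer, every eigenvalue of $I+\frac2\mu\nabla^2_{\alpha\alpha}f$ equals $1$ or is at most $-1$, by Lemma~\ref{lem:basic}(b). By Lemma~\ref{lem:basic}(a), $H_{\alpha\alpha}$ is within $\rho\eta/\mu\le10^{-4}\mu$ of the Hessian block at a maximizer. Hence $\|v_\alpha\|\le12\eta$, and $\|s'\|\le4r+24\eta/\mu\le5r$. By \eqref{eq:shift},
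\[
\|\nabla f(z+s')\|\le11\eta+\tfrac{25}2\rho r^2\le\varepsilon.
\]

\emph{Cost.} By \eqref{eq:descent}, there are at most $1+4\Delta/(\eta r)$ rounds. It also shows that the initial gaps of all calls to \Min, including the first, sum to at most $3\Delta$. By Lemma~\ref{lem:min}, the rounds and the iterations of \Min\ together number $\bO(\Delta/(\eta r))=\bO(\sqrt\rho\,\Delta\varepsilon^{-3/2})$.

Each of them needs one second order evaluation, or $\bO(\sqrt{\kappa Lr/\eta})$ products with $\nabla^2f$. A product can be computed to any accuracy from one additional exact gradient. Since $\eta/r\asymp\sqrt{\rho\varepsilon}$, the number of gradients is $\bO(N_{\rm game})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
All instances start at the origin. Call $f$ a \emph{chain} if its coordinates are divided into stages $1,2,\dots$ with the following property: for every $i\ge0$, the gradient at a point supported on stages at most $i$ is supported on stages at most $i+1$. The next lemma is the usual resisting oracle \cite{CDHS1,PanLi}.

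\begin{lemma}\label{lem:resist}
Let $f$ be a chain that satisfies Assumption~\ref{ass}. Suppose that some $\theta$-coordinate of stage $I$ is non-zero at every solution, for one of the two solution concepts. Then every algorithm needs at least $I$ gradient evaluations on some game satisfying Assumption~\ref{ass}. This game is $\mu$-strongly concave if $f$ is.
\end{lemma}
\begin{proof}
Consider $f(U^T\theta,V^T\alpha)-\frac\mu2\|(I-VV^T)\alpha\|^2$, where $U$ and $V$ have orthonormal columns in a sufficiently large dimension. It has the same constants as $f$, and its solutions project to solutions of $f$.

Choose the columns of stage $i$ after the $i$-th query, orthogonal to all earlier columns and to all queries so far. The $i$-th query then projects onto stages less than $i$, and its answer involves only columns already chosen. Treat the output as one more query. After fewer than $I$ evaluations, its coordinates of stage $I$ vanish.
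\end{proof}

We build normalized instances and then replace $f$ by
\begin{align}\label{eq:scale}
\sigma r^2f(z/r),\qquad r=5\varepsilon/\sigma.
\end{align}
This multiplies the smoothness, PL and concavity constants by $\sigma$, the Lipschitz constant of the Hessian by $\sigma^2/(5\varepsilon)$, and the gaps by $25\varepsilon^2/\sigma$. Accuracy $1/5$ becomes accuracy $\varepsilon$.

\paragraph{Links.} The following is a variant of the function in \cite{CDHS1}. Fix $C^\infty$, non-negative, non-decreasing functions $\Psi$ and $\Phi$. We require $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$, as well as $\Phi'\ge1$ on $[-2,2]$ and $\Phi'=0$ outside $[-3,3]$. For $a\in\R^n$ and $b\in\R^{n-1}$, with $b_0=1$, let
\[
\Gamma_n(a,b)=\sum_{j=1}^n\big[\Psi(b_{j-1})\Phi(a_j)-\Psi(-b_{j-1})\Phi(-a_j)\big]-\Phi(0).
\]
Then $\Gamma_n(0)=0$, and the $j$-th term vanishes with all its derivatives when $|b_{j-1}|\le\frac12$. The terms involve disjoint variables. So for an absolute constant $C_0\ge1$, we have $|\Gamma_n|\le C_0n$, all first partial derivatives lie in $[0,C_0]$, and the second and third derivatives have operator norm at most $C_0$. We will use the following property.
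\begin{itemize}
\item[$(*)$] Suppose that $|a_n|\le2$, and that $|b_j|\ge1$ for every $j<n$ with $|a_j|>2$. Then $\partial_{a_j}\Gamma_n\ge1$ for some $j$.
\end{itemize}
To see this, take the first $j$ with $|a_j|\le2$.

\paragraph{Relays.} A relay of length $m$ from $a$ to $b$ is a vector $\pi=(a,v_1,\dots,v_{m-1},b)$. Put $v_0=a/\sqrt m$ and $v_m=b/\sqrt m$, and let $D\pi=(v_{l-1}-v_l)_{l=1}^m$. Then
\begin{align}\label{eq:relay}
\|D\|\le2,\qquad|a-b|\le m\|D\pi\|,\qquad\|D^Te\|\ge\frac{\|e\|}{2m}\quad\forall e\in\R^m.
\end{align}
The second bound is Cauchy--Schwarz. For the third, the partial sums $v_l=\sum_{i>l}e_i$ define a relay with $D\pi=e$ and $\|\pi\|\le2m\|e\|$, and $\|e\|^2=\langle D^Te,\pi\rangle$. The \emph{shift} $(1,m^{-1/2},\dots,m^{-1/2},1)$ lies in $\ker D$ and has norm at most $\sqrt3$.

\paragraph{A strongly concave instance.} Let $M$ be a large absolute constant. Take $w\ge1$ and $\bar\mu,\bar L$ with $M\le\bar\mu w^2\le\bar L$. Put $K=2\bar\mu w^2$ and $m=\lfloor\bar L/\sqrt{M\bar\mu}\rfloor\ge1$.

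The variable $\theta$ consists of $x=(a,b)\in\R^{2n-1}$ and the interior points of relays $\pi_j$ from $a_j$ to $b_j$, for $j<n$. The other player has $\alpha=(wq,y)$, where $q\in\R^{2n-1}$ serves as a copy of $x$ and $y_j\in\R^m$. Define
\[
f_1=-\Gamma_n(q)-\frac K2\|q-x\|^2+\sum_{j<n}\Big(\bar L\langle y_j,D\pi_j\rangle-\frac{\bar\mu}2\|y_j\|^2\Big).
\]

\begin{lemma}\label{lem:f1}
As a function of $(\theta,\alpha)$, $f_1$ is $8\bar L$-smooth and $\bar\mu$-strongly concave in $\alpha$, and its Hessian is $(C_0/w^3)$-Lipschitz. Both initial gaps are at most $2C_0n$. It is a chain in which $a_n$ has stage at least $(n-1)m$. If $\|\nabla_\theta f_1\|\le1/5$ and $\|\nabla_\alpha f_1\|\le1/(5w)$, then $a_n\ne0$.
\end{lemma}
\begin{proof}
The first claims follow from $C_0\le K/2\le\bar L$ and \eqref{eq:relay}. For the gaps, note that $f_1(0)=0$, $g(0)\le C_0n$ and $g\ge-C_0n$. For the chain, take $j=1,2,\dots$ in turn and order the coordinates as follows: the copy of $a_j$, then $a_j,y_{j,1},v_{j,1},y_{j,2},\dots,y_{j,m},b_j$, then the copy of $b_j$.

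Now assume the two gradient bounds, so that $\|\nabla_qf_1\|\le1/5$. Then $K\|q-x\|_\infty\le C_0+1$. The gradient in $\pi_j$ gives $\bar L\|D^Ty_j\|\le2C_0+3$, so $\|y_j\|\le Cm/\bar L$ by \eqref{eq:relay}, with $C$ independent of $M$. The gradient in $y_j$ gives $\bar L\|D\pi_j\|\le\bar\mu\|y_j\|+1/w$. Therefore
\[
|a_j-b_j|\le\frac{C\bar\mu m^2}{\bar L^2}+\frac m{\bar Lw}\le\frac{C+1}M.
\]
For large $M$, the copies of $a_j$ and $b_j$ thus differ by at most $1$.

If $a_n=0$, then $(*)$ applies to $q$ and gives an index $j$. Move $\pi_j$ along its shift, and move the copies of $a_j$ and $b_j$ at unit speed. If $j=n$, move only $a_n$ and its copy. The quadratic terms do not change, so $f_1$ decreases at rate at least $1$. But the gradient bounds limit this rate to $(\sqrt3+\sqrt2)/5<1$, a contradiction.
\end{proof}

\paragraph{A PL instance.} We first build a strongly convex function and then replace some of its variables by chains. Fix odd, non-decreasing $C^\infty$ functions $\chi$ and $\bar\chi$ whose derivatives have compact support. We require $\chi(s)=s$ on $[-2,2]$ and $|\chi|\le3$. We also require $\bar\chi(t)=t$ on $[-4,4]$, $\bar\chi'\le1$ and $|\bar\chi''|\le\frac16$. For $\theta,s\in\R^n$ and $t\in\R^{n-1}$, let
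\[
P(\theta;s,t)=\frac K2\|s-\theta\|^2+\Gamma_n(s,t)+4C_0\sum_{j<n}\big(t_j^2-2\chi(s_j)\bar\chi(t_j)+\chi(s_j)^2\big).
\]
The last term is non-negative, and its second derivative in each $t_j$ is at least $4C_0$. All its second derivatives are bounded. So we can fix a large absolute constant $K$ for which $P$ is $1$-strongly convex in $(s,t)$. The second and third derivatives of $P$ are then bounded by an absolute constant. Also $|\partial_{t_j}P|\le C_1$ whenever $|t_j|\le5$, for an absolute constant $C_1\ge1$.

\begin{lemma}\label{lem:outer}
The function $g(\theta)=-\min_{s,t}P(\theta;s,t)$ satisfies $|g|\le C_0n$. If $\theta_n=0$, then $\|\nabla g(\theta)\|\ge1$.
\end{lemma}
\begin{proof}
We have $P\ge-C_0n$ everywhere, and $P\le C_0n$ at $s=\theta$, $t_j=\chi(s_j)$. At the minimizer,
\[
8C_0\big(\chi(s_j)\bar\chi'(t_j)-t_j\big)=\partial_{b_j}\Gamma_n\in[0,C_0].
\]
Hence $|t_j|\le4$, and then $0\le\chi(s_j)-t_j\le1$. In particular, $|s_j|>2$ implies $|t_j|\ge1$. If $\theta_n=0$, then also $|s_n|\le C_0/K\le2$, so $(*)$ gives an index $j$ with $\partial_{a_j}\Gamma_n\ge1$.

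The last term of $P$ has derivative $8C_0\chi'(s_j)(\chi(s_j)-t_j)\ge0$ in $s_j$, or zero if $j=n$. Optimality in $s_j$ now gives $-\partial_jg=K(\theta_j-s_j)\ge1$.
\end{proof}

Take an integer $N$ and a real $\bar\kappa$ with $2\le N\le\bar\kappa$, and put $m=\lfloor\sqrt{\bar\kappa/N}\rfloor$. A \emph{block} $y$ consists of $(a,b)\in\R^{2N-1}$ and the interior points of relays $\pi_k$ from $a_k$ to $b_k$, for $k<N$. Its last coordinate $u=a_N$ belongs to no relay. Fix a $C^\infty$ function $\omega:\R\to[0,1]$ with $\omega=1$ on $[-2,2]$, $\omega=0$ outside $(-4,4)$, and $|\omega'|\le1$. Define
\begin{align*}
\phi(y)&=\omega(u)\frac{\Gamma_N(Na,Nb)}{2C_0N}+\int_0^u\big(\Psi(Nv)+\Psi(-Nv)\big)dv,\\
S(y)&=2C_1Nm^2\sum_{k<N}\|D\pi_k\|^2.
\end{align*}
The following properties are immediate from the definitions.
\begin{itemize}
\item $\phi(0)=0$, and $|\phi|\le\frac12$ when $u=0$.
\item $|\phi|\le5$ when $|u|\le4$, and $\phi$ is locally affine when $|u|>4$.
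\item $\|\nabla\phi\|\le C\sqrt N$, $\|\nabla^2\phi\|\le CN$ and $\|\nabla^3\phi\|\le CN^2$.
\item $\phi$ takes every real value on the $u$-axis, where $S=0$.
\end{itemize}

\begin{lemma}\label{lem:block}
Let $\lambda\in\R$, and assume $|\lambda|\le C_1$ if $|u|\le4$. Put $\gamma=\|\lambda\nabla\phi(y)+\nabla S(y)\|$. Then $\lambda^2+S(y)\le C\gamma^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:relay},
\begin{align}\label{eq:spring}
\|\nabla_{\pi_k}S\|\ge2C_1Nm\|D\pi_k\|\ge2C_1N|a_k-b_k|.
\end{align}
The first inequality gives $S\le\|\nabla S\|^2/(2C_1N)\le C(\gamma^2+\lambda^2)$. It remains to show that $|\lambda|\le C\gamma$. There are three cases.

If $|u|\ge1/N$, then $\partial_u\phi\ge1-\frac12|\omega'|\ge\frac12$ and $\partial_uS=0$. So $\gamma\ge|\lambda|/2$.

If $|u|<1/N$ and $N|a_k-b_k|\le1$ for all $k<N$, then $(*)$ applies to $(Na,Nb)$ and gives an index $k$. Move along the shift of $\pi_k$, or along $u$ if $k=N$. Then $S$ is constant and $\phi$ grows at rate at least $1/(2C_0)$. So $\sqrt3\gamma\ge|\lambda|/(2C_0)$.

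If $|u|<1/N$ and $N|a_k-b_k|>1$ for some $k$, then $\|\nabla_{\pi_k}S\|\ge2C_1$ by \eqref{eq:spring}. Since $\|\nabla_{\pi_k}\phi\|\le1$, we get $\gamma\ge2C_1-|\lambda|\ge|\lambda|$.
\end{proof}

With blocks $y_1,\dots,y_{n-1}$, let $\alpha=\sqrt{\bar\kappa}\,(s,y_1,\dots,y_{n-1})$ and
\[
f_2=-P\big(\theta;s,\phi(y_1),\dots,\phi(y_{n-1})\big)-\sum_{j<n}S(y_j).
\]

\begin{lemma}\label{lem:f2}
The value function of $f_2$ is the function $g$ of Lemma~\ref{lem:outer}, and $f_2(0)=0$. For an absolute constant $C_2$, $f_2$ is $C_2$-smooth, satisfies \eqref{eq:PL} with constant $1/(C_2\bar\kappa)$, and has a $(C_2N^2\bar\kappa^{-3/2})$-Lipschitz Hessian. It is a chain in which $\theta_n$ has stage at least $(n-1)Nm/2$.
\end{lemma}
\begin{proof}
The first claim holds because $S\ge0$ and $\phi$ is onto $\R$ on $\{S=0\}$.

Apply Lemma~\ref{lem:block} to each block with $\lambda=\partial_{t_j}P$. By strong convexity of $P$,
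\[
g-f_2\le\frac12\|\nabla_sP\|^2+\sum_{j<n}\Big(\frac12(\partial_{t_j}P)^2+S(y_j)\Big)\le C\|\nabla_{s,y}f_2\|^2=C\bar\kappa\|\nabla_\alpha f_2\|^2.
\]

The blocks are disjoint, and $\partial_{t_j}P$ is bounded wherever $\phi(y_j)$ is not locally affine. The chain rule therefore bounds the second derivative of $f_2$ in $(s,y)$ by $C(N+Nm^2)\le C\bar\kappa$, and the third by $CN^2$. The variable $\theta$ occurs only in $\frac K2\|s-\theta\|^2$. Passing from $(s,y)$ to $\alpha$ gives the stated constants.

For the chain, let $s_j$ and $\theta_j$ share a stage. Follow it by the coordinates of $y_j$ in the order $\pi_1,\dots,\pi_{N-1},u$, one per stage. We check that a partial derivative vanishes when the preceding stage and all later ones are zero.
\begin{itemize}
\item For $s_{j+1}$ and $\theta_{j+1}$, the last coordinate of $y_j$ is zero, so $|t_j|\le\frac12$. Thus the link to $s_{j+1}$ vanishes, and so do the derivatives of the other terms.
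\item For the first coordinate of $y_j$, we have $s_j=t_j=0$, so $\partial_{t_j}P=0$. The derivative of $S$ also vanishes.
\item For the other coordinates of $y_j$, the partial derivatives of both $\phi$ and $S$ vanish.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each case we scale by \eqref{eq:scale} and take $n=\lfloor\sigma\Delta/(50C_0\varepsilon^2)\rfloor$, so that both gaps are at most $\Delta$. The ranges \eqref{eq:rangeV} and \eqref{eq:rangeG} ensure that $n\ge2$.

\emph{Strongly concave games.} Let $w\in\{1,\sqrt{\kappa/8}\}$. Use $f_1$ with
\[
\sigma=c\min\{\sqrt{w^3\rho\varepsilon},\,\mu w^2\},\qquad\bar\mu=\mu/\sigma,\qquad\bar L=L/(8\sigma).
\]
For small $c$ we have $M\le\bar\mu w^2\le\bar L$, and the scaled game satisfies Assumption~\ref{ass}. The stage of $a_n$ is
\[
\Omega(nm)=\Omega\big(\sqrt{\kappa L\sigma}\,\Delta/\varepsilon^2\big).
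\]
For $w=1$, Lemma~\ref{lem:f1} shows that $a_n\ne0$ at every $\varepsilon$--stationary point. In the range \eqref{eq:rangeG} we have $\sigma\asymp\sqrt{\rho\varepsilon}$, so Lemma~\ref{lem:resist} gives the bound $\Omega(N_{\rm game})$.

For $w=\sqrt{\kappa/8}$, apply Lemma~\ref{lem:f1} at the maximizer, where $\nabla_\alpha f_1=0$ and $\nabla_\theta f_1=\nabla g$. It shows that $a_n\ne0$ at every $\varepsilon$--value stationary point. Now $\sigma\asymp L\min\{1,\sqrt\tau\}$, which gives the second bound in (a). It also gives the first bound whenever $\min\{\sqrt\tau,\kappa\}$ is at most a constant.

\emph{PL-games.} Otherwise, use $f_2$ with
\[
\sigma=L/C_2,\qquad\bar\kappa=\kappa/C_2^2,\qquad N=\lfloor c\min\{\sqrt\tau,\kappa\}\rfloor\ge2.
\]
For small $c$ we have $N\le\bar\kappa$, and by Lemma~\ref{lem:f2} the scaled game satisfies Assumption~\ref{ass}. By Lemmas~\ref{lem:outer} and~\ref{lem:resist}, the number of evaluations is
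\[
\Omega(nNm)=\Omega\Big(\frac{L\Delta}{\varepsilon^2}\sqrt{\kappa N}\Big)=\Omega(N_{\rm val}).
\]

\emph{Second order evaluations.} Here the reduction to minimization in \cite{SRL}, applied to the bound of \cite{CDHS1}, is enough. Scale $-\Gamma_n(\theta,(\theta_1,\dots,\theta_{n-1}))$ with $\sigma=c\sqrt{\rho\varepsilon}\le c\mu$, and subtract $\frac\mu2\alpha^2$. This game satisfies Assumption~\ref{ass}, and by $(*)$ its $\varepsilon$--stationary points have $\theta_n\ne0$. Near a point with $\theta_j=0$ for all $j>i$, it does not depend on $\theta_{i+2},\dots,\theta_n$. So the proof of Lemma~\ref{lem:resist} applies to second order evaluations as well, and $n=\Omega(\sqrt\rho\,\Delta\varepsilon^{-3/2})$ of them are needed.
\end{proof}

\end{document}
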